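# The Exact Regret Exponent of Factored MDPs with Unknown Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimax regret of factored Markov decision processes (FMDPs) grows with the number $n$ of factors when the structure is unknown. Fix the factor size and the scope size $m\ge2$, and let $T$ be polynomially large. Up to logarithmic factors, the minimax regret is $n^{m/2+1/4}\sqrt{HT}$ in episodic FMDPs with horizon $H$, and $n^{m/2}\sqrt{DT}$ in communicating FMDPs with diameter $D$. The extra quarter is the cost of detecting a weak signal spread over many factors with the same scope, a configuration that a small diameter rules out. We also remove the assumption that $m$ is known, and prove matching bounds on the price of doing so.

## 1 Introduction

In reinforcement learning, an agent tries to collect reward in an unknown Markov decision process (MDP). Without further assumptions, its regret is polynomial in the number of states [Jaksch et al., 2010]. *Factored MDPs* [Boutilier et al., 2000] avoid this dependence. A state-action pair consists of $n$ factors with at most $W$ values each. Each of the $d$ state factors evolves according to at most $m$ factors, called its *scope*.

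When the scopes are known, the regret is polynomial in $n$ and $W^m$ [Osband and Van Roy, 2014; Xu and Tewari, 2020; Tian et al., 2020; Chen et al., 2021]. For unknown scopes, early work gave sample complexity bounds [Strehl et al., 2007; Diuk et al., 2009], and Mutti et al. [2024] bounded the Bayesian regret under a prior on graphs.

The closest work is that of Rosenberg and Mansour [2021]. They obtained worst-case regret of order $\binom nm dDW^{m+1/2}\sqrt T$, up to logarithms. They asked whether the factor $\binom nm$ is needed, whether unknown structure makes the problem harder, and whether $m$ can be unknown without extra assumptions.

Each of the $d$ factors has $K=\binom nm$ candidate scopes. Treating every such pair as an arm suggests regret of order $\sqrt{dK}$, which is $n^{(m+1)/2}$ in the worst case. We show that this is not the right rate in either standard setting:

| Setting | Upper bound | Lower bound |
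|---|---|---|
| Episodic | $d^{1/4}\sqrt{HKT}$ | $n^{1/4}\sqrt{HKT}$, with $d=\Theta(n)$ |
| Communicating | $\sqrt{DKT}$ | $\sqrt{DKT}$ |

The bounds match up to a fixed power of $W^m$ and logarithmic factors.

Our algorithm never eliminates a scope. It predicts each factor by a mixture over scopes, and bounds the *total* error of all factors that have a given scope. This rests on two ideas:

- Regressing on the learner's own predictions reduces the errors of these factors to one shared, low-dimensional feature.
- Their total error can then be *tested* to precision $\sqrt d$, although *estimating* it factor by factor has precision $d$.

For unknown $m$, earlier guarantees needed assumptions that make a too-small scope size detectable [Chakraborty and Stone, 2011; Guo and Brunskill, 2017]. We need none, and we obtain the optimal trade-off between the regret on small and large scopes.

Our results are statistical and hold in expectation. The planning step is more demanding than the oracle call of Rosenberg and Mansour [2021], and we do not claim oracle-efficiency. Our power of $W^m$ is also larger than theirs.

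## 2 Preliminaries

An MDP has finite state and action spaces $S$ and $A$, transition function $P$, and rewards in $[0,1]$ with mean $r$. The learner knows the number of steps $T$. We consider two settings.

- **Episodic.** The state is reset to a fixed initial state every $H$ steps, and $H$ divides $T$. Let $H\lambda^\star$ be the optimal expected reward of an episode.
- **Communicating.** There are no resets. From any state, some policy reaches any other state in expected time at most $D$. Let $\lambda^\star$ be the optimal average reward.

In both settings, $\mathrm{Reg}_T=\sum_{t\le T}(\lambda^\star-r^t)$, where $r^t$ is the reward at step $t$.

### 2.1 Factored MDPs

Let $X=S\times A=X_1\times\dots\times X_n$ and $S=S_1\times\dots\times S_d$, where every factor has between $2$ and $W$ values. Write $x[Z]$ for the coordinates of $x$ in $Z\subseteq[n]$. An FMDP with scope size $m$ satisfies
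$$P(y\mid x)=\prod_{i=1}^dP_i\big(y[i]\mid x[Z_i^P]\big),\qquad r(x)=\frac1\ell\sum_{j=1}^\ell r_j\big(x[Z_j^r]\big),$$
with all scopes of size at most $m$. The learner observes a sample in $[0,1]$ of each reward factor. It knows neither the scopes nor the functions $P_i,r_j$.

We assume $2\le m\le n/2$ and pad all scopes to size $m$. Unless stated otherwise, $Z$ ranges over the $K=\binom nm$ sets of size $m$. Put
$$L=W^m,\qquad q=\sum_i|S_i|\le dW,\qquad \beta=C_0LW\log(n\ell T),\qquad\delta=T^{-10}.$$
Here $C_0,C_1,C_2$ are large absolute constants, chosen in this order. The symbol $\lesssim$ hides absolute constants, and **$\widetilde O$ hides an absolute power of $\beta$**. In particular, it does not hide $\log|S|$.

The squared Hellinger distance is $\mathsf h^2(\mathbb P,\mathbb Q)=\sum(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$.

## 3 Shared Prediction Errors in FMDPs

The learner keeps a *record* $(x^1,y^1),(x^2,y^2),\dots$ of at most $2T$ transitions, where $y^t\sim P(\cdot\mid x^t)$. The predictions and features at step $t$ depend on the first $t-1$ transitions and on $x^t$.

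For a factor $i$ and a set $Z$ of any size, Laplace's rule gives the value $w$ probability $(N_w+1)/(N+|S_i|)$. Here $N$ counts earlier visits to $x^t[Z]$, and $N_w$ counts those followed by $y[i]=w$. We predict factor $i$ by the Bayesian mixture of these rules, with prior $1/\big((n+1)\binom n{|Z|}\big)$. This predictor does not use $m$.

For each of the $q$ *coordinates* $\alpha=(i,w)$, let $p_{t,\alpha}$ and $\hat p_{t,\alpha}$ be the true and predicted probabilities of $y^t[i]=w$. Define
$$f_{t,\alpha}=\sqrt{p_{t,\alpha}},\qquad g_{t,\alpha}=\sqrt{\hat p_{t,\alpha}},\qquad e_{t,\alpha}=f_{t,\alpha}-g_{t,\alpha},\qquad E_t=\sum_\alpha e_{t,\alpha}^2 .$$
The true and predicted laws of $y^t$ are products, so their squared Hellinger distance is at most $E_t$. Call the record *accurate at $t$* if $\sum_{s\le t}e_{s,\alpha}^2\le\beta$ for every $\alpha$.

**Lemma 1.** *For any adaptive choice of the $x^t$, with probability at least $1-\delta$ the record is accurate at all steps.*

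So the total error is at most $q\beta$. To explore, however, the learner needs a bound on $E_t$ that it can compute before seeing $y^t$.

Let $\phi_Z(x)\in\mathbb R^L$ be the indicator vector of $x[Z]$. Let $I_Z$ be the unknown set of coordinates whose factor has scope $Z$. For $\alpha\in I_Z$ there is $\theta_\alpha\in[0,1]^L$ with $f_{t,\alpha}=\theta_\alpha^\top\phi_Z(x^t)$. We regress $\phi_Z$ on the prediction vectors $g_s\in\mathbb R^q$ and keep the residual:
$$G_t=I+\sum_{s\le t}g_sg_s^\top,\qquad\gamma_t=g_t^\top G_t^{-1}g_t,\qquad\psi_{t,Z}=\phi_Z(x^t)-\sum_{s\le t}(g_t^\top G_t^{-1}g_s)\,\phi_Z(x^s).$$
For $\alpha\in I_Z$ put $u_{t,\alpha}=\theta_\alpha^\top\psi_{t,Z}$.

**Lemma 2.** *We always have $\sum_t\gamma_t\le q\beta$ and $\|\psi_{t,Z}\|\le1+\sqrt t$. If the record is accurate at $t$, then for every $\alpha$,*
$$(e_{t,\alpha}-u_{t,\alpha})^2\le2\beta\gamma_t,\qquad\sum_{s\le t}u_{s,\alpha}^2\le2\beta .$$

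Thus all errors in $I_Z$ are linear in the *same* vector $\psi_{t,Z}$, up to a remainder whose total does not grow polynomially with $K$. Both lemmas are proved in Appendix A.

## 4 The SRO Algorithm

Shared-Residual Optimism (SRO) works in rounds of $H$ steps and has a parameter $\eta\ge4H$. In the episodic setting, a round is an episode. In the communicating setting, we choose $H$ and set $\eta=4H$.

For a deterministic, history-dependent policy $\pi$, let $\mathbb P^\pi$ be the true law of the coming round. Let $\mathbb Q^\pi$ be its law when each $y^t$ is drawn from the predictor and appended to the record. The learner can compute $\mathbb Q^\pi$.

> **Algorithm 1 (SRO).** Set $V_Z=I/q\in\mathbb R^{L\times L}$ for all $Z$. In each round $k$:
>
> 1. Compute the optimistic reward $\tilde r$.
> 2. Choose $\pi_k$ maximizing $\Psi(\pi)=\mathbb E_{\mathbb Q^\pi}\big[\sum_t\tilde r(x^t)+56\eta\,\bar b\big]$, where $\bar b$ is the bonus of Section 4.1.
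> 3. Execute $\pi_k$ and append its transitions to the record.
> 4. Update the matrices $V_Z$ (Section 4.1) and the coefficients $C_Z$ (Sections 4.2 and 4.3).

For the rewards we compare unions of two scopes, following Strehl et al. [2007] and Rosenberg and Mansour [2021]. Let $N_U(x)$ count the visits to $x[U]$ in earlier rounds, and let $\bar r_{j,U}(x)$ be the empirical mean of reward factor $j$ over them. Set $\tilde r=\frac1\ell\sum_j\tilde r_j$, where
$$\tilde r_j(x)=\min\Big\{1,\ \max_Z\min_{Z'}\Big[\bar r_{j,Z\cup Z'}(x)+\sqrt{\beta/N_{Z\cup Z'}(x)}\Big]\Big\}.$$
A zero count makes the bracket infinite.

### 4.1 Constructing the Bonus

The coefficient $C_Z$ is meant to bound the unknown quantity
$$\Theta_Z=\sum_{\alpha\in I_Z}\theta_\alpha^\top V_Z\theta_\alpha .$$
Let $\rho_{t,Z}=\psi_{t,Z}^\top V_Z^{-1}\psi_{t,Z}$. Let $\nu=\lceil\sqrt q\rceil$ in the episodic setting and $\nu=q$ in the communicating one. The $\min\{\nu,K\}$ scopes with the largest $\rho_{t,Z}$ are *active* at step $t$, with ties broken in a fixed order. Define
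$$b_t=4q\beta\gamma_t+2\sum_{Z\text{ active}}\Big(C_Z+\frac{3q\beta}\nu\Big)\rho_{t,Z},\qquad\bar b=\min\Big\{1,\sum_{t\in\text{round}}b_t\Big\}.$$

Within a round, let $\omega_t$ be the largest weight in $[0,1]$ that keeps the running sum of $\omega_sb_s$ at most $1$. Then $\sum_{t\in\text{round}}\omega_tb_t=\bar b$. Put $\omega_{t,Z}=\omega_t\mathbb I\{Z\text{ active at }t\}$. At the end of the round, add $\sum_{t\in\text{round}}\omega_{t,Z}\psi_{t,Z}\psi_{t,Z}^\top$ to $V_Z$.

Call step $t$ *sound* if the record is accurate at $t$ and $C_Z\ge\Theta_Z$ for all $Z$ at the start of its round.

**Lemma 3.** *At a sound step, $E_t\le b_t$, and $\sum_{\alpha\in I_Z}u_{t,\alpha}^2\le b_t$ for each active $Z$. We always have $\sum_t\omega_{t,Z}\rho_{t,Z}\le\beta$. If the $C_Z$ are nondecreasing, then with their final values,*
$$\sum_k\bar b_k\le4q^2\beta^2+2\beta\sum_Z\big(C_Z+3q\beta/\nu\big).\tag1$$

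*Proof.* Lemma 2 gives $E_t\le4q\beta\gamma_t+2\sum_\alpha u_{t,\alpha}^2$ and $\theta_\alpha^\top V_Z\theta_\alpha\le3\beta$ for $\alpha\in I_Z$. By Cauchy–Schwarz, $\sum_{I_Z}u_{t,\alpha}^2\le\Theta_Z\rho_{t,Z}$. For active scopes, use $\Theta_Z\le C_Z$. For inactive scopes, use $\sum_Z\Theta_Z\le3q\beta$ and $\rho_{t,Z}\le\frac1\nu\sum_{Z'\text{ active}}\rho_{t,Z'}$.

The rest is the elliptical potential argument [Abbasi-Yadkori et al., 2011]. In one round, $a=\sum_t\omega_{t,Z}\rho_{t,Z}$ is at most $1$, and $\det V_Z$ grows by a factor of at least $1+a\ge e^{a/2}$. By Lemma 2, $\log\det V_Z$ grows by at most $\beta/2$ in total. Summing $\omega_tb_t$ gives (1). ∎

The valid choice $C_Z=3q\beta$ would make (1) of order $dK$. We now reduce it.

### 4.2 Communicating FMDPs: Few Factors Share a Scope

**Lemma 4.** *If the diameter is at most $D$, then at most $\log_2(LD)$ state factors have the same scope.*

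*Proof.* Suppose $k$ factors have scope $Z$. Their joint next value follows one of at most $L$ distributions. Each of their at least $2^k$ joint values has probability at least $1/D$ under one of these distributions. Otherwise, reaching a state with that value would take more than $D$ steps in expectation. Hence $2^k/D\le L$. ∎

For $D\le T$ this gives $|I_Z|\le\beta$. We therefore set $C_Z=3\beta^2$, which is at least $\Theta_Z$ whenever the record is accurate.

### 4.3 Episodic FMDPs: Testing by Replay

Here all factors may share one scope, so $\Theta_Z$ must be measured. The inner product of two independent estimates of a vector in $\mathbb R^q$ estimates its squared norm with noise of order $\sqrt q$. This effect underlies adaptive confidence balls [Robins and van der Vaart, 2006] and identity tests for product distributions [Daskalakis and Pan, 2017; Canonne et al., 2017].

Our data are adaptive, so splitting them does not give independent estimates. We obtain independence by replaying rounds. To *replay* round $k$, restore the learner's memory from the start of that round and run $\pi_k$ in a fresh episode, computing all quantities as usual. These transitions are not added to the main record.

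A *block* is a set of rounds $J=\{j2^h+1,\dots,(j+1)2^h\}$ with $j,h\ge0$. When its last round has ended, we replay all its rounds. For each $Z$, let $V$ be the value of $V_Z$ just after the block. Along the replays, define
$$c_t=V^{-1/2}\psi_{t,Z},\qquad\epsilon_t=q^{-1/4}\|c_t\|+\sqrt{2\beta\gamma_t},\qquad\kappa_{t,\alpha}=\frac{c_t}{g_{t,\alpha}+\epsilon_t}.$$
Let $\tilde\kappa_{t,\alpha}=(\kappa_{t,\alpha},\,q^{-1/4}\|\kappa_{t,\alpha}\|^2)\in\mathbb R^{L+1}$. The last entry makes the mean of the statistic control its variance. The statistic $\xi\in\mathbb R^{q(L+1)}$ has parts
$$\xi_\alpha=\sum_t\omega_{t,Z}\,\tilde\kappa_{t,\alpha}\big(\mathbb I\{y^t[i]=w\}-\hat p_{t,\alpha}\big),\qquad\alpha=(i,w),$$
where the sum runs over all replayed steps.

We replay the block $2R$ times, with $R=2\lceil40\log T\rceil+1$. This gives $R$ independent pairs $(\xi,\xi')$. Let $U_{J,Z}$ be the median of their inner products. The same replays serve all scopes.

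Finally, let $U_Z$ be the maximum of $0$ and all values $U_{J,Z}$ so far, and set
$$C_Z=C_1\Big(\beta^4\sqrt q+\beta^2U_Z+q\beta\sum_t\omega_{t,Z}\gamma_t\Big),\tag2$$
where the sum runs over the main record.

### 4.4 Regret Analysis

**Theorem 5.** *With suitable parameters, SRO run on an FMDP with unknown structure satisfies*
$$\mathbb E[\mathrm{Reg}_T]=\widetilde O\Big(d^{1/4}\sqrt{H\tbinom nmT}\Big)\quad\text{(episodic)},$$
$$\mathbb E[\mathrm{Reg}_T]=\widetilde O\Big(\sqrt{D\tbinom nmT}\Big)\quad\text{(communicating, given $D$)}.$$

*Proof sketch.* Define
$$\Gamma=C_2\beta^5\sqrt q\,(K+q^2)\ \text{ (episodic)},\qquad\Gamma=C_2\beta^3(K+q^2)\ \text{ (communicating)}.$$
The main step is to show that, with high probability, all steps are sound and $\sum_k\bar b_k\le\Gamma$.

In the episodic setting, each test has noise $\widetilde O(\sqrt q)$, which gives the term $K\sqrt q$. A test is larger only if the predictor really erred while $Z$ was active. The total real error is at most $q\beta$, and each step is charged to at most $\nu$ scopes. Hence this part is not multiplied by $K$.

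Optimism then gives regret $\widetilde O(\eta\Gamma+\sigma T/\eta)$, where $\sigma=H$ in the episodic setting and $\sigma=32D$ in the communicating one. The full proof is in Appendix B. ∎

## 5 Factored MDPs with Unknown Scope Size

In this section the reward function is known. Let
$$\Lambda_m=H\tbinom nm\sqrt d\ \text{ (episodic)},\qquad\Lambda_m=D\tbinom nm\ \text{ (communicating)}.$$

**Theorem 6.** *For every $B\in[1,T]$ there is an algorithm, given neither $m$ nor $D$, such that for every $2\le m\le n/2$ and every FMDP with scope size $m$,*
$$\mathbb E[\mathrm{Reg}_T]=\widetilde O\big(B+\Lambda_mT/B\big).$$

The algorithm keeps one bonus for each candidate scope size and follows the most optimistic one (Appendix C). Taking $B=\sqrt T$ gives $\sqrt T$ regret for every scope size. The next section shows that the trade-off is necessary. Its form parallels the Pareto frontier for bandits [Lattimore, 2015].

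## 6 Lower Bound

**Theorem 7.** *There are absolute constants $c,C>0$ with the following property. Let $2\le m\le cn$, and consider either of these cases:*

- *Episodic: $H\ge C\log^2n$, $\ \Lambda=c^mH\binom nm\sqrt n$, and $0<\Delta\le c$.*
- *Communicating: $D\ge C$, $\ \Lambda=c^mD\binom nm$, and $0<\Delta\le n^{-m-2}$.*

*For every algorithm and every $T$, there is an FMDP with $n$ binary factors and known reward that satisfies one of the following:*

1. *It has scope size $2$, and $\mathbb E[\mathrm{Reg}_T]\ge c\min\{\Lambda/\Delta,\Delta T\}$.*
2. *It has scope size $m$, and $\mathbb E[\mathrm{Reg}_T]\ge c\Delta T$.*

In the episodic construction, one hidden conjunction shifts $\Theta(n)$ fair coins by $\pm\epsilon$. A policy that knows the signs gains order $\epsilon\sqrt n$. Ruling out one candidate conjunction takes order $1/(\epsilon^2\sqrt n)$ episodes. The proof is in Appendix D.

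Take $\Delta=\min\{c,\sqrt{\Lambda/T}\}$ and combine with Theorem 5.

**Corollary 8.** *Fix $m,W\ge2$ and let $n$ be large. Up to logarithmic factors, the minimax expected regret over FMDPs with $n$ factors and unknown structure is:*

- *$\min\{T,\ n^{m/2+1/4}\sqrt{HT}\}$ in the episodic setting, for $H\ge C\log^2n$;*
- *$n^{m/2}\sqrt{DT}$ in the communicating setting, for $D\ge C$ and $T\ge Dn^{3m+4}$.*

**Remark (Price of unknown scope size).** Suppose an algorithm has regret at most $B\le\frac c2\sqrt{\Lambda T}$ on all FMDPs with scope size $2$. If $\Delta=c\Lambda/(2B)$ is in the allowed range, then the first alternative of Theorem 7 is excluded. The regret is therefore $\Omega(\Lambda T/B)$ on some FMDP with scope size $m$, matching Theorem 6.

## A Proofs for Section 3

**Proof of Lemma 1.** This is the standard passage from log-loss to Hellinger error [cf. Zhang, 2006]. Fix $i$. On $N$ symbols with counts $N_w$, Laplace's rule assigns probability
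$$\binom{N+|S_i|-1}{|S_i|-1}^{-1}\frac{\prod_wN_w!}{N!}.$$
This is at least $(N+1)^{-W}$ times the probability under any i.i.d. law.

Let $\mathcal L_t$ be the ratio of the predicted likelihood of factor $i$ to its true likelihood, through step $t$. Keeping only the true scope in the mixture gives
$$\mathcal L_t\ge\big((n+1)K\big)^{-1}(2T+1)^{-LW}.$$
Since $\sum_wf_{t,(i,w)}g_{t,(i,w)}=1-\frac12\sum_we_{t,(i,w)}^2$, the process $\sqrt{\mathcal L_t}\exp\big(\frac12\sum_{s\le t}\sum_we_{s,(i,w)}^2\big)$ is a supermartingale. By Ville's inequality, it stays below $d/\delta$ with probability at least $1-\delta/d$. In that case
$$\sum_{s,w}e_{s,(i,w)}^2\le\log\big((n+1)K\big)+LW\log(2T+1)+2\log(d/\delta)\le\beta .$$
A union bound over $i$ finishes the proof. ∎

**Proof of Lemma 2.** We have $\gamma_t=1-\det G_{t-1}/\det G_t$. Hence $\gamma_t\le1$ and $\sum_t\gamma_t\le q\log(1+2T)$. The weights $\zeta_s=g_t^\top G_t^{-1}g_s$ satisfy
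$$\sum_{s\le t}\zeta_sg_s=g_t-G_t^{-1}g_t,\qquad\sum_{s\le t}\zeta_s^2+\|G_t^{-1}g_t\|^2=\gamma_t .$$
This gives the bound on $\|\psi_{t,Z}\|$. It also gives
$$u_{t,\alpha}-e_{t,\alpha}=(G_t^{-1}g_t)_\alpha-\sum_{s\le t}\zeta_se_{s,\alpha}.$$
By Cauchy–Schwarz, the square of this is at most $(1+\beta)\gamma_t$.

For the last claim, let $\Phi_t(v)=\|v\|^2+\sum_{s\le t}(f_{s,\alpha}-v^\top g_s)^2$. Its minimizer is $v_t=G_t^{-1}\sum_{s\le t}f_{s,\alpha}g_s$, and $u_{t,\alpha}=f_{t,\alpha}-v_t^\top g_t$. Therefore $\min\Phi_t\ge\min\Phi_{t-1}+u_{t,\alpha}^2$. Evaluating at the $\alpha$-th unit vector shows $\min\Phi_t\le1+\beta$. ∎

## B Proof of Theorem 5

Recall that $\sigma=H$ or $\sigma=32D$. Since $q^2\le4W^2K$, it suffices to prove a bound of $O(\sqrt{\sigma\Gamma T}\log^2T)$. We may assume $T\ge16\sigma\Gamma$, as the bound is trivial otherwise.

Take $\eta=\sqrt{\sigma T/\Gamma}$. In the communicating setting, round it up to a multiple of $4$ and set $H=\eta/4$. We analyze $\lceil T/H\rceil$ main rounds with all their replays. Write $\mathbb E_k$ for the expectation given everything before round $k$.

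### B.1 Bellman Equations

For one round, let $Y=\sum_t(\lambda^\star-r(x^t))$.

In a communicating MDP there is a bias function $h:S\to[0,D]$ such that
$$\mathrm{gap}(s,a)=\lambda^\star+h(s)-r(s,a)-Ph(s,a)\ge0,$$
with equality for some action $\pi^\star(s)$ [Bartlett and Tewari, 2009]. Let $\mathcal G$ be the sum of the gaps in the round. In the episodic setting, put $\mathcal G=0$ and let $\pi^\star$ be an optimal policy.

We claim that every policy satisfies
$$\mathbb E_{\mathbb P}Y^2\le2H\,\mathbb E_{\mathbb P}\mathcal G+H\sigma.\tag3$$
This is trivial if $H\le\sigma$. Otherwise we are in the communicating setting with $H>D$. Write
$$Y=\mathcal G+h(s^{H+1})-h(s^1)-\mathcal M,\qquad\mathcal M=\sum_t\big(h(s^{t+1})-Ph(x^t)\big).$$
As $\mathcal M$ is a martingale, $|\mathbb EY-\mathbb E\mathcal G|\le D$ and $\mathbb E\mathcal G\le2H$. Using $h(s^t)-Ph(x^t)\le1+\mathrm{gap}(x^t)$,
$$\mathbb E\mathcal M^2\le D^2+\mathbb E\sum_t\big(h(s^t)^2-Ph(x^t)^2\big)\le D^2+2D(H+\mathbb E\mathcal G)\le7DH .$$
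Finally, $|Y|\le\min\{H,\mathcal G\}+D+|\mathcal M|$. So $\mathbb EY^2\le2H\mathbb E\mathcal G+4D^2+28DH$, which proves (3).

### B.2 Change of Measure

Write $\mathsf h=\mathsf h(\mathbb P,\mathbb Q)$. For $|Y|\le\eta$ and $0\le F\le a$,
$$|\mathbb E_{\mathbb Q}Y-\mathbb E_{\mathbb P}Y|\le\mathbb E_{\mathbb P}Y^2/\eta+2\eta\mathsf h^2,\qquad\mathbb E_{\mathbb Q}F\le2\mathbb E_{\mathbb P}F+2a\mathsf h^2.\tag4$$
Both follow from the identity $\mathbb Q-\mathbb P=2\sqrt{\mathbb P}(\sqrt{\mathbb Q}-\sqrt{\mathbb P})+(\sqrt{\mathbb Q}-\sqrt{\mathbb P})^2$ and the AM–GM inequality.

We also need a truncated form of the Hellinger chain rule [Jayram, 2009; Foster et al., 2024].

**Lemma 9.** *Let $\mathbb P,\mathbb Q$ be laws of $(y^1,\dots,y^H)$. Suppose the predictable quantity $a_t$ bounds the squared Hellinger distance between their conditional laws of $y^t$. Then $\mathsf h^2(\mathbb P,\mathbb Q)\le14\,\mathbb E_{\mathbb P}\min\{1,\sum_ta_t\}$.*

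*Proof.* Take expectations under $\mathbb P$, and let $\bar a=\mathbb E\min\{1,\sum_ta_t\}$. Let $\mathcal S_t$ be the square root of the likelihood ratio $\mathbb Q/\mathbb P$ through step $t$. Let $\tau$ be the first $t\ge0$ such that $t=H$, or $\mathcal S_t\ge2$, or $\sum_{s\le t+1}a_s>1$. Then
$$1-\mathbb E\mathcal S_\tau\le\mathbb E\sum_{t\le\tau}\mathcal S_{t-1}a_t/2\le\bar a .$$
Since $\mathbb E\mathcal S_\tau^2\le1$, we get $\mathbb E(\mathcal S_\tau-1)^2\le2\bar a$. On the event $\tau<H$,
$$\mathcal S_\tau\le2(\mathcal S_\tau-1)^2+2\,\mathbb I\Big\{\sum_ta_t>1\Big\}.$$
Hence $\mathbb E\mathcal S_H\ge\mathbb E\mathcal S_\tau-6\bar a\ge1-7\bar a$. Now use $\mathsf h^2=2-2\mathbb E\mathcal S_H$. ∎

### B.3 The Tests

This subsection concerns the episodic setting. Let $\omega^\circ_{t,Z}=\omega_{t,Z}\mathbb I\{t\text{ is sound}\}$. Let $\xi^\circ$ and $U^\circ_{J,Z}$ be the statistics computed with these weights. The weights are determined before $y^t$ is drawn. By Lemma 3, every round and every replay satisfies
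$$\sum_t\omega^\circ_{t,Z}E_t\le1.\tag5$$

Fix $Z$. For a per-step quantity $F_t$ and a set of rounds $J$, write
$$\langle F\rangle_J=\sum_{k\in J}\mathbb E_k\sum_{t\in\text{round }k}\omega^\circ_{t,Z}F_t .$$
A replay of round $k$ has the law that round $k$ had given its past. So $\langle F\rangle_J$ is also the expected weighted sum of $F$ over a replay of $J$. If $F$ involves the end-of-block matrix $V$, we use this second description, with $V$ held fixed.

**Lemma 10.** *Fix a block $J$ and condition on everything before its replays. Suppose $\langle\rho_Z\rangle_J\le4\beta$ and $\langle e_\alpha^2\rangle_J\le4\beta$ for all $\alpha$. Let $\mu=\mu_{J,Z}=\mathbb E\xi^\circ$, and evaluate $\Theta_Z$ at the end of $J$. Then:*

*(a) $\|\mu\|^2\lesssim\beta\sqrt q\,\langle E\rangle_J$.*

*(b) $\big\langle\sum_{I_Z}u_\alpha^2\big\rangle_J\lesssim\sqrt{\Theta_Z}\,\|\mu\|+\sqrt q\,\langle\rho_Z\rangle_J+\langle q\beta\gamma\rangle_J$.*

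*(c) With probability at least $1-\delta$, $\ \big|U^\circ_{J,Z}-\|\mu\|^2\big|\le\frac12\|\mu\|^2+O(\beta^2\sqrt q)$.*

*The implied constants do not depend on $C_1$ or $C_2$.*

*Proof.* We drop the indices $t$ and $J$. Since $V_Z$ only grows, $\|c\|^2\le\rho_Z$. By construction,
$$\|\kappa_\alpha\|\le q^{1/4},\qquad\|\kappa_\alpha\|g_\alpha\le\|c\|,\qquad\|\tilde\kappa_\alpha\|^2\le2\|\kappa_\alpha\|^2,\qquad\mu_\alpha=\langle\tilde\kappa_\alpha(p_\alpha-\hat p_\alpha)\rangle .$$

**(a)** Since $p_\alpha-\hat p_\alpha=e_\alpha(2g_\alpha+e_\alpha)$, we have $\|\kappa_\alpha\||p_\alpha-\hat p_\alpha|\le2\|c\||e_\alpha|+q^{1/4}e_\alpha^2$. Therefore
$$\|\mu_\alpha\|^2\lesssim\langle\rho_Z\rangle\langle e_\alpha^2\rangle+\sqrt q\,\langle e_\alpha^2\rangle^2\lesssim\beta\sqrt q\,\langle e_\alpha^2\rangle .$$
Sum over $\alpha$.

**(b)** Fix $\alpha\in I_Z$ and a sound step, and drop the index $\alpha$. Lemma 2 gives $|u-e|\le\epsilon$. With $\chi=(f+g)/(g+\epsilon)$,
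$$(V^{1/2}\theta)^\top\kappa\,(p-\hat p)=ue\chi .$$
We claim that $u^2\le4ue\chi+76\epsilon^2$. There are two cases.

- If $|u|\ge2\epsilon$, then $e$ has the sign of $u$, and $|e|\ge|u|/2\ge\epsilon$. Also $f+g\ge\max\{g,|e|\}$, so $\chi\ge1/2$. Thus $ue\chi\ge u^2/4$.
- If $|u|<2\epsilon$, then $|e|\le3\epsilon$ and $\chi\le3$. Thus $|ue\chi|\le18\epsilon^2$.

Apply $\langle\cdot\rangle$ and sum over $I_Z$. By Cauchy–Schwarz, the first term contributes at most $4\sqrt{\Theta_Z}\|\mu\|$. For the second, use $q\epsilon^2\le2\sqrt q\rho_Z+4q\beta\gamma$.

**(c)** Let $\Sigma$ be the covariance of $\xi^\circ$. Fix a vector $z=(z_\alpha)$ and put $a_\alpha=z_\alpha^\top\tilde\kappa_\alpha$. Split the contribution of one replayed round to $z^\top\xi^\circ$ into a martingale and a drift.

The factors of $y^t$ are conditionally independent. So the martingale has second moment at most $\mathbb E\sum_{t,\alpha}\omega^\circ a_\alpha^2p_\alpha$. By Cauchy–Schwarz and (5), the drift satisfies
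$$\Big(\sum_{t,\alpha}\omega^\circ a_\alpha e_\alpha(f_\alpha+g_\alpha)\Big)^2\le2\sum_{t,\alpha}\omega^\circ a_\alpha^2(p_\alpha+\hat p_\alpha).$$
Different replayed rounds are independent, so
$$z^\top\Sigma z\le12\sum_\alpha\|z_\alpha\|^2v_\alpha,\qquad v_\alpha=\big\langle\|\kappa_\alpha\|^2(p_\alpha+\hat p_\alpha)\big\rangle .$$
The last entry of $\mu_\alpha$ controls $v_\alpha$:
$$v_\alpha=2\big\langle\|\kappa_\alpha\|^2\hat p_\alpha\big\rangle+q^{1/4}\mu_{\alpha,L+1}\le8\beta+q^{1/4}\|\mu_\alpha\| .$$
The Frobenius norm is monotone on positive semidefinite matrices. Hence $\|\Sigma\|_F\lesssim\sqrt L\,(\beta\sqrt q+q^{1/4}\|\mu\|)$.

The inner product of two independent copies of $\xi^\circ$ has mean $\|\mu\|^2$ and variance $\|\Sigma\|_F^2+2\mu^\top\Sigma\mu$. Twice its standard deviation is at most
$$10\|\Sigma\|_F+\tfrac14\|\mu\|^2\le\tfrac12\|\mu\|^2+O(\beta^2\sqrt q).$$
By Chebyshev's inequality, each pair deviates by more than this with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}\le\delta$. ∎

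### B.4 Failure Events

The last two events below concern only the episodic setting.

- **$F^P$:** the main record, or the record of some replay, is inaccurate. A replay's record has the same law as a prefix of the main record. So each has failure probability at most $\delta$, by Lemma 1.

- **$F^r$:** some empirical mean $\bar r_{j,Z\cup Z_j^r}$, based on $N$ visits, differs from $r_j$ by more than $\sqrt{\beta/N}$. By the Azuma–Hoeffding inequality and a union bound, this has probability at most $\delta$.

- **$F^{\rm mart}$:** for some $Z$, some $k$, and some $F$ among $\rho_Z$, $q\beta\gamma$, $E$, $\sum_{I_Z}u_\alpha^2$ and the $e_\alpha^2$, one of the inequalities
$$\widehat F_k\le2\langle F\rangle_{[k]}+\beta,\qquad\langle F\rangle_{[k]}\le2\widehat F_k+2\beta\tag6$$
fails. Here $\widehat F_k$ is the sum of $\omega^\circ_{t,Z}F_t$ over the first $k$ main rounds. By Lemma 3 and the definition of $b_t$, each round contributes a number in $[0,1]$. So $\exp(\widehat F_k-2\langle F\rangle_{[k]})$ and $\exp(\frac12\langle F\rangle_{[k]}-\widehat F_k)$ are supermartingales. For each $Z$ and $F$, Ville's inequality bounds the failure probability by $2e^{-\beta}\le2\delta$.

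- **$F^{\rm test}$:** some pair $(J,Z)$ meets the hypothesis of Lemma 10 but violates (c).

Since $K,q\le\Gamma\le T$, the union of these events has probability $O(T^2\delta)\le T^{-7}$. Outside it, the hypothesis of Lemma 10 always holds, by (6), Lemma 3 and accuracy.

### B.5 Bounding the Bonuses

**Lemma 11.** *Outside the failure events, all steps are sound and $\sum_k\bar b_k\le\Gamma$.*

*Proof.* In the communicating setting, this follows from Section 4.2 and (1).

In the episodic setting we use induction on rounds. Initially $\Theta_Z\le L\le C_Z$. Suppose $C_Z\ge\Theta_Z$ holds for all $Z$ at the start of rounds $1,\dots,k$. Then all steps of these rounds and of their replays are sound. So $U_{J,Z}=U^\circ_{J,Z}$ for all blocks $J\subseteq[k]$.

After round $k$, we have $\Theta_Z\le L+\sum_t\omega_{t,Z}\sum_{I_Z}u_{t,\alpha}^2$. The set $[k]$ is a disjoint union of at most $\beta$ blocks, and $\Theta_Z$ is nondecreasing. By (6) and Lemma 10(b),
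$$\Theta_Z\lesssim\beta\sqrt{\Theta_Z}\max_{J\subseteq[k]}\|\mu_{J,Z}\|+\beta\sqrt q+q\beta\sum_t\omega_{t,Z}\gamma_t .$$
Lemma 10(c) gives $\|\mu_{J,Z}\|^2\lesssim U_Z+\beta^2\sqrt q$. Solving for $\Theta_Z$ shows that it is at most the value (2), provided $C_1$ is large. This completes the induction.

Next, Lemma 10(a), Lemma 10(c) and (6) give
$$U_Z\lesssim\beta^2\sqrt q+\beta\sqrt q\sum_t\omega_{t,Z}E_t .$$
Now use $\sum_Z\omega_{t,Z}\le\nu\le2\sqrt q$, together with $\sum_tE_t\le q\beta$ and $\sum_t\gamma_t\le q\beta$. We obtain
$$\sum_ZU_Z\lesssim\beta^2(K\sqrt q+q^2),\qquad\sum_ZC_Z\lesssim\beta^4\sqrt q\,(K+q^2).$$
Substitute into (1). ∎

This lemma does not depend on how the policies are chosen. In the communicating setting, it also allows round lengths that are chosen adaptively.

### B.6 Optimism

Outside $F^r$, take $Z=Z_j^r$ in the definition of $\tilde r_j$ for a lower bound, and $Z'=Z_j^r$ for an upper bound. This gives
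$$0\le\tilde r_j(x)-r_j(x[Z_j^r])\le2\max_Z\sqrt{\beta/N_{Z\cup Z_j^r}(x)}.\tag7$$

Say that round $k$ *starts well* if (7) holds and $C_Z\ge\Theta_Z$ for all $Z$. Fix such a round. Let $\varepsilon_k$ be the conditional probability that the record is inaccurate after running $\pi^\star$ in this round. Lemma 1 gives $\mathbb E\varepsilon_k\le\delta$.

Let $\mathbb P'$ be the law under $\pi^\star$ that uses true transitions at sound steps and predicted transitions at other steps. Then $\mathsf h^2(\mathbb P^{\pi^\star},\mathbb P')\le2\varepsilon_k$. Lemmas 3 and 9 give $\mathsf h^2(\mathbb Q^{\pi^\star},\mathbb P')\le14\,\mathbb E_{\mathbb Q^{\pi^\star}}\bar b$. Hence
$$\mathsf h^2(\mathbb P^{\pi^\star},\mathbb Q^{\pi^\star})\le28\,\mathbb E_{\mathbb Q^{\pi^\star}}\bar b+4\varepsilon_k .$$
Under $\mathbb P^{\pi^\star}$ we have $\mathcal G=0$ and $\mathbb EY\le H\sigma/\eta$. So (3), (4) and $\tilde r\ge r$ give
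$$\Psi(\pi_k)\ge\Psi(\pi^\star)\ge H\lambda^\star-2H\sigma/\eta-8\eta\varepsilon_k.\tag8$$

### B.7 Bounding the Deviation

In a round that starts well, let $\mathcal R=\sum_t(\tilde r-r)(x^t)\in[0,H]$ and $\mathsf h_k=\mathsf h(\mathbb P^{\pi_k},\mathbb Q^{\pi_k})$. We have
$$\Psi(\pi_k)=H\lambda^\star+\mathbb E_{\mathbb Q^{\pi_k}}[-Y+\mathcal R+56\eta\bar b].$$
For any $\eta'\ge\eta\ge4H$, inequalities (3) and (4) give
$$\Psi(\pi_k)\le H\lambda^\star+\mathbb E_k\big[-Y+\tfrac12\mathcal G+2\mathcal R+112\eta\bar b\big]+H\sigma/\eta'+116\eta'\mathsf h_k^2.\tag9$$
By Lemmas 1 and 9,
$$\mathbb E\sum_k\mathsf h_k^2\le14(q\beta+1).\tag{10}$$

It remains to bound $\sum_k\mathcal R_k$. Fix $j$. There are at most $KL^2$ counts $N_{Z\cup Z_j^r}$. So only $O(KL^2\log T)$ rounds more than double one of them, and each such round contributes at most $H$. Over the other rounds, $\sum_t\sum_Z1/N_{Z\cup Z_j^r}(x^t)\lesssim KL^2\log T$. By (7) and Cauchy–Schwarz, outside $F^r$,
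$$\sum_k\mathcal R_k\lesssim H\Gamma+\sqrt{\Gamma T}\lesssim\eta\Gamma+T/\eta.\tag{11}$$

### B.8 Putting Everything Together

Combine (8) and (9), and sum over the rounds that start well. The other rounds, the failure events and the terms $\varepsilon_k$ contribute $O(1)$ in expectation.

By Section B.1, $\mathbb E\sum_k\mathcal G_k\le\mathbb E\sum_kY_k+\sigma$, because the bias terms telescope across rounds. Lemma 11, (10) and (11) now give
$$\mathbb E\sum_kY_k\lesssim\eta\Gamma+\sigma T/\eta\lesssim\sqrt{\sigma\Gamma T}.$$

In the communicating setting, stopping at time $T$ changes the regret by at most $H$.

In the episodic setting, each round is replayed $O(\log^2T)$ times, and a replay has the same expected regret as its round. The schedule is deterministic and every episode has nonnegative expected regret. So stopping after $T$ steps can only decrease the total. ∎

## C Proof of Theorem 6

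**The algorithm.** For $2\le j\le n/2$, let $\Gamma_j$ be the value of $\Gamma$ for scope size $j$.

- In the episodic setting, put $H_j=H$ and $\eta_j=B/\Gamma_j$. Keep level $j$ if $\eta_j\ge4H$.
- In the communicating setting, put $H_j=\lfloor B/(4\Gamma_j)\rfloor$ and $\eta_j=4H_j$. Keep level $j$ if $H_j\ge1$.

Since $\Gamma_j\ge2^j$, at most $\log_2T$ levels are kept.

All levels share the record, the predictor and the replays, and use $\tilde r=r$. Each level maintains its own $V_Z$, $C_Z$ and $\bar b$ on every round played. Level $j$ is retired once its bonuses sum to more than $\Gamma_j$.

In each round, every remaining level computes its optimal value $\Psi_j$ with parameters $(H_j,\eta_j)$. The learner picks the level with the largest $\Psi_j/H_j$ and runs its policy for $H_j$ steps. If no level remains, it acts arbitrarily.

**The analysis.** If the true level $m$ is not kept, or if $D>T$, then $\sigma\Gamma_mT/B\gtrsim T$ and the claim is trivial.

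Otherwise $\Gamma_m\le T$, and Lemma 11 applies to level $m$. Outside its failure events, level $m$ is never retired. By (8), the selected level $j$ then satisfies
$$\Psi_j\ge H_j\big(\lambda^\star-2\sigma/\eta_m\big)-O(T^2\varepsilon_k).$$

Inequality (9) does not use the validity of the bonus. It therefore holds for level $j$, with $\mathcal R=0$ and $\eta'=B/q^2\ge\eta_j$. Inequality (10) holds with the true value of $\beta$, because the predictor does not depend on the level.

By the retirement rule, the selected terms $\eta_j\bar b$ sum to at most
$$\sum_j\eta_j(\Gamma_j+1)\le2B\log_2T .$$
Summing as in Section B.8, and using $\eta_m\ge B/(2\Gamma_m)$, gives
$$\mathbb E\sum_kY_k\lesssim\sigma T/\eta_m+B\log T+\eta'q\beta\lesssim\sigma\Gamma_mT/B+\beta B .$$
An unfinished last round costs at most $B$. The replays cost a factor $O(\log^2T)$. ∎

## D Proof of Theorem 7

In both constructions, unused factors pad the total number to $n$. The symbol $c_0$ denotes a sufficiently small absolute constant.

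### D.1 Episodic FMDPs

As in Rosenberg and Mansour [2021], transitions evaluate a circuit one layer per step. Choose a power of two $k=\Theta(n/m)$ and an odd $d_0=\Theta(n)$, with constants small enough that the construction uses at most $n$ bits. Then $k^m\ge c_1^m\binom nm$ for an absolute constant $c_1>0$.

Initially a *start* bit is $1$ and all other state bits are $0$. The start bit then resets to $0$.

- **Choice.** In the first step, an action bit selects *safe* or *risky*. Its conjunction with the start bit sends a token down one of two delay chains. The risky choice also puts a token on the roots of $m$ binary trees, each with $k$ leaves.

- **Trees.** A node turns on exactly when its parent is on and its tree's action bit points to it. In a risky episode, the learner thus selects some $z\in[k]^m$. The leaves $z_1,\dots,z_m$ are on at one fixed step, and no leaf is on at any other step.

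- **Signals.** There are $d_0$ signal bits. In the FMDP $M_0$ they are fresh fair coins. In $M_{z,v}$, where $v\in\{\pm1\}^{d_0}$, signal $i$ has mean $\frac12+\epsilon v_i$ when the leaves $z_1,\dots,z_m$ are all on. Otherwise it is fair.

- **Guesses.** Another $d_0$ state bits copy $d_0$ action bits. These guesses are chosen before the signals are seen.

- **Majority.** A layered circuit of fan-in two checks whether most guesses agree with their signals. An adder for $j$-bit numbers needs $O(j)$ layers and $O(j^2)$ gates, including copy gates. A binary tree of adders followed by a comparison therefore has $O(d_0)$ gates and depth $O(\log^2n)$.

- **Reward.** The delay chains end at the step when the circuit outputs the result for the selected leaves. The risky token is conjoined with that output. The safe token is conjoined with a fresh coin of mean $\frac12+\Delta$. If either result is $1$, a *win* bit turns on and stays on. The reward is the win bit.

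All scopes have size at most $2$, except those of the signals in $M_{z,v}$, which have size $m$. A win pays a fixed amount $H-O(\log^2n)\ge H/2$.

In $M_0$, a risky episode wins with probability $\frac12$. In $M_{z,v}$, selecting $z$ and guessing according to $v$ wins with probability $\Pr[\mathrm{Bin}(d_0,\frac12+\epsilon)>d_0/2]$. The derivative of this probability in $\epsilon$ is
$$d_0\binom{d_0-1}{(d_0-1)/2}\big(\tfrac14-\epsilon^2\big)^{(d_0-1)/2},$$
which is $\Omega(\sqrt{d_0})$ for $\epsilon\sqrt{d_0}\le1/4$. So some $\epsilon=\Theta(\Delta/\sqrt{d_0})$ makes the probability at least $\frac12+2\Delta$. Thus each risky episode in $M_0$, and each safe episode in $M_{z,v}$, costs at least $\Delta H/2$.

We now use the mixture method of Ingster [see Ingster and Suslina, 2003]. Let $n_0=\lfloor1/(20\epsilon^2\sqrt{d_0})\rfloor$. Draw $v$ uniformly, and then draw $n_0$ biased signal vectors. Their $\chi^2$ divergence from uniform vectors satisfies
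$$1+\chi^2=\mathbb E_{v,v'}\prod_i(1+4\epsilon^2v_iv_i')^{n_0}\le\cosh(4n_0\epsilon^2)^{d_0}\le e^{1/50}.$$
So the total variation distance is below $1/4$. Note that $n_0+1=\Omega(\sqrt{d_0}/\Delta^2)$.

Suppose the regret in $M_0$ is at most $c_0\min\{Hk^m\sqrt{d_0}/\Delta,\ \Delta T\}$, since otherwise the first alternative holds. Then the expected number of risky episodes in $M_0$ is at most
$$2c_0\min\{k^m\sqrt{d_0}/\Delta^2,\ T/H\}.$$
Let $z$ be selected least often in expectation. Consider the event that $z$ is selected at most $n_0$ times and at least half of the episodes are safe. By Markov's inequality, it has probability at least $1/2$ in $M_0$.

This event is determined by the first $n_0$ signal vectors drawn at $z$, together with randomness whose law is the same in all the FMDPs. Hence it has probability at least $1/4$ in $M_{z,v}$ for some $v$. The regret there is at least $\Delta T/16$. ∎

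### D.2 Communicating FMDPs

We combine the two-state chain of Jaksch et al. [2010] with informative but costly actions, as in Hao et al. [2020]. Let $k=\lfloor(n-2)/m\rfloor$. The action consists of bits $a_{j,l}$ for $j\in[m]$ and $l\in[k]$. For $z\in[k]^m$, put $\chi_z(a)=\prod_ja_{j,z_j}$.

The state is $(y,s)\in\{0,1\}^2$, initially $(0,0)$. Let $\epsilon=12\Delta$ and $p=\Theta(1/D)$, with $p\le1/4$. In $M_z$,
$$y'\sim\mathrm{Ber}\big(p(1+\epsilon\chi_z(a))\big),\qquad s'=y\ \text{ if }s=0,\qquad s'\sim\mathrm{Ber}(1-p)\ \text{ if }s=1 .$$
In $M_0$, replace $\chi_z$ by $0$.

Under the all-zero action, each state is left within expected time $1/p$. Given that a state is left, each of the moves
$$00\to10,\qquad10\to01,\qquad01\to00,\qquad01\to11,\qquad11\to01$$
has probability at least $1/3$. So the diameter is $O(1/p)$, which is at most $D$ for a suitable $p$.

The reward is $(s+2-\mathrm{cost}(a))/3$, where
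$$\mathrm{cost}(a)=\Delta\sum_la_{1,l}+\operatorname*{avg}_{j,\ l<l'}a_{j,l}a_{j,l'} .$$
It is an average, with repetitions, of the factors $s$, $1-k\Delta a_{1,l}$ and $1-a_{j,l}a_{j,l'}$. These lie in $[0,1]$ and have scope size at most $2$.

We have $\mathrm{cost}(a)\ge\Delta\sum_z\chi_z(a)$. If the sum equals one, use the first term of the cost. If it is larger, the second term is at least $n^{-2}\ge\Delta k^m$.

Let $N_z=\sum_t\chi_z(a^t)$. The dynamics give
$$\mathbb Es^{t+2}\le(1-2p)\,\mathbb Es^{t+1}+p+p\epsilon\,\mathbb E\chi_z(a^t).$$
Summing, $\mathbb E\sum_ts^t$ is at most $T/2$ in $M_0$, and at most $T/2+6\Delta\,\mathbb E_zN_z$ in $M_z$.

In $M_0$, the all-zero action has gain $5/6$. In $M_z$, always playing the indicator of $z$ costs $\Delta$ and gives $s$ the stationary mean $\frac{1+\epsilon}{2+\epsilon}\ge\frac12+2\Delta$. Therefore
$$\mathbb E_0[\mathrm{Reg}_T]\ge\frac\Delta3\sum_z\mathbb E_0N_z,\qquad\mathbb E_z[\mathrm{Reg}_T]\ge\frac\Delta3\big(T-6\,\mathbb E_zN_z\big).$$

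Suppose $\mathbb E_0[\mathrm{Reg}_T]\le c_0\min\{Dk^m/\Delta,\ \Delta T\}$, since otherwise the first alternative holds. Then some $z$ has $\mathbb E_0N_z\le3c_0\min\{D/\Delta^2,T\}$. For this $z$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le2p\epsilon^2\,\mathbb E_0N_z=O(c_0).$$
Pinsker's inequality gives $\mathbb E_zN_z\le T/12$. So the regret in $M_z$ is at least $\Delta T/6$. ∎
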